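# Black-Box Inference under High-Dimensional Covariate Shifts via Signed Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference under covariate shift from $n_1$ labeled source datapoints, $n_2$ unlabeled target datapoints, and a large unlabeled source sample. Suppose that the likelihood ratio is bounded above and below and is linear in $d$ well-conditioned features. We show that these data can replace, up to constants,

$$\frac{n_1n_2}{n_1+n_2+d\log d}$$

labeled target datapoints for every statistic. One explicit transformation turns any statistic of such a target sample into a statistic of the observed data. On a single high-probability event, the mean squared error is essentially no larger. Every test, every learning algorithm under squared loss, and every prediction set method therefore transfers to the target domain. In particular, we obtain finite-sample group-conditional coverage at test time, answering a question of Joshi et al. (2025). The exchange rate is optimal up to the logarithm. It holds even where the likelihood ratio cannot be estimated and no algorithm can simulate a single labeled target datapoint. The result is information-theoretic: the transformation can take exponential time.

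## 1 Introduction

Most statistical procedures need labeled data from the population on which they will be used. Conformal prediction is a typical example (Vovk et al., 2005). From $k$ labeled datapoints drawn from a distribution $\mathbb P_2$, it constructs a set that contains a new label with probability at least $1-\alpha$. Refinements give the same guarantee within each of several overlapping groups (Gibbs et al., 2025).

Under covariate shift, the labels come from a source distribution $\mathbb P_1$ that shares only the law of $Y\mid X$ with the target $\mathbb P_2$. The general-purpose remedy is to estimate the likelihood ratio $r=d\mathbb P_{2,X}/d\mathbb P_{1,X}$, resample the source data, and run the procedure on the result. In a $d$-dimensional model, $n_2$ target datapoints determine $r$ to squared error about $d/n_2$. The usual argument then supports a resample of size about $n_2/d$, and gives nothing when $d>n_2$.

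Joshi et al. (2025) asked whether estimating $r$ can be avoided. Their LR-QR algorithm attains approximate marginal coverage when $r$ is close to a linear class, such as the read-out layer of a pretrained network. They left open whether group-conditional coverage at test time is possible without estimating $r$, and whether the approach extends beyond conformal prediction. Both problems lead to the following question:

> *How many labeled target datapoints are the source labels worth, if the procedure to be run is arbitrary and $r$ cannot be estimated?*

We determine the answer up to a logarithm. For example, take $n_1=n_2=d^{0.9}$ and ample unlabeled source data. Both samples are smaller than the dimension, yet together they are worth about $d^{0.8}$ labeled target datapoints. Our results are as follows.

- We introduce *signed resampling*, a linear map from statistics of a labeled target sample to statistics of the observed data. It satisfies the variance bound that a labeled target sample of the size displayed in the abstract would give (Theorem 1). The statistic need not be smooth, stable, symmetric or finite-dimensional.
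- We transfer every prediction set method, nearly preserving the probability that $y$ belongs to the set at $x$, for every pair $(x,y)$ (Theorem 3). Coverage and size guarantees are inherited together, including group-conditional coverage (Corollary 4).
- We show that the exchange rate is optimal up to the logarithm, and that it cannot be attained by simulating target data. If $r$ may vanish, the rate can fall to its square root (Theorem 5).

Section 2 sets up the problem, Section 3 derives the method, and Section 4 states the results. The appendices contain the proofs.

### 1.1 Related work

Weighted conformal prediction uses a known or estimated likelihood ratio (Tibshirani et al., 2019; Lei and Candès, 2021), and Park et al. (2022) use rejection sampling. Doubly robust methods estimate both the ratio and the conditional law of the score (Qiu et al., 2023; Yang et al., 2024). Recent work clips the estimated ratio (Wang and Goel, 2026), matches kernel means (Laghuvarapu et al., 2026), compresses the covariates (Pournaderi, 2026), or adds ratio weights to conditional methods (Min et al., 2026). Gibbs et al. (2025) cover all shifts in a linear class without target data, with an overcoverage bound that is informative when $n_1\gg d$. Adil and Błasiok (2025) estimate target means of arbitrary bounded functions by learning the ratio.

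The closest technical precedent is the theory of higher-order influence functions (Robins et al., 2008; Liu et al., 2017). It estimates a single mean with variance of order $1/n+d/n^2$, using the projection kernel that we use below. The same kernel underlies least-squares importance fitting (Kanamori et al., 2009). The case $k=1$ of Theorem 1 is a version of this known calculation, and Theorem 5(a) adapts the lower bounds of Robins et al. (2009) and Ben-David and Urner (2012). Unbiased noisy weights are also familiar from Monte Carlo integration (Llorente et al., 2022).

Our contribution is the passage from one mean to arbitrary nonlinear functions of a whole sample, at the same effective sample size up to a logarithm. The analysis builds on the decomposition of Hoeffding (1948).

## 2 Problem formulation

### 2.1 Preliminaries and notations

Write $Z=(X,Y)$ and $\mathbb P_i=\mathbb P_{i,X}\times\mathbb P_{Y|X}$, with expectation $\mathbb E_i$, for $i=1,2$. The law $\mathbb P_{Y|X}$ is arbitrary. Fix features $\Phi:\mathcal X\to\mathbb R^d$ with span $\mathcal H$, put $\Sigma=\mathbb E_1[\Phi\Phi^\top]$, and fix a ridge parameter $\lambda\ge0$. All functions are measurable, and $c,c_0,c_1$ denote absolute constants.

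**Condition 1.** We have $0<b\le r\le B$. Write $\kappa=B/b$.

**Condition 2.** The matrix $\Sigma+\lambda I$ is invertible, and $\Phi(x)^\top(\Sigma+\lambda I)^{-1}\Phi(x)\le D$ for all $x$, where $D\ge1$.

For $\lambda=0$, one may take $D=\sup_x\|\Phi(x)\|^2/\lambda_{\min}(\Sigma)$. We call the features well-conditioned when $D=O(d)$. Mis-specification is measured by

$$\Delta=\min_{\gamma\in\mathbb R^d}\left\{\mathbb E_1[(r-\langle\gamma,\Phi\rangle)^2]+\lambda\|\gamma\|^2\right\},$$

which is zero if $r\in\mathcal H$ and $\lambda=0$.

### 2.2 Problem statement

The data are three independent i.i.d. samples: labeled pairs $Z_1,\dots,Z_{n_1}\sim\mathbb P_1$, target covariates $X'_1,\dots,X'_{n_2}\sim\mathbb P_{2,X}$, and a set $\mathcal S_3$ of $n_3$ source covariates. Let $\hat\Sigma$ be the average of $\Phi\Phi^\top$ over $\mathcal S_3$. We write $n_3=\infty$ when $\hat\Sigma=\Sigma$.

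A *target statistic of order $k$* is a function $g(z_1,\dots,z_k)$ that takes values in a separable real Hilbert space and is square-integrable under $\mathbb P_2^k$. Its mean and variance are

$$\mu(g)=\int g\,d\mathbb P_2^k,\qquad V(g)=\int\|g-\mu(g)\|^2\,d\mathbb P_2^k.$$

We cannot evaluate $g$ on a target sample, since we have no target labels. We seek a function $\hat g$ of the observed data with the same mean and no larger variance.

## 3 Algorithmic principles

Define the kernel

$$K(x,x')=\Phi(x)^\top(\hat\Sigma+\lambda I)^{+}\Phi(x'),$$

where $+$ denotes the pseudoinverse. For intuition, suppose that $r\in\mathcal H$, $\lambda=0$ and $\hat\Sigma=\Sigma$. A change of measure gives $\mathbb E_2[K(x,X')]=r(x)$. One target covariate thus supplies an unbiased importance weight for every source point. These weights can be negative, and their variance is of order $d$.

### 3.1 Our approach

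**Replacing a datapoint with a signed measure.** Take disjoint blocks $I_1,\dots,I_k$ of labeled points, each of size $s=\lfloor n_1/k\rfloor\ge2$. Block $l$ and target point $j$ define

$$Q_{l,j}=\sum_{i\in I_l}w_{ij}\,\delta_{Z_i},\qquad w_{ij}=\frac1s+\frac1{s-1}\Big(K(X_i,X'_j)-\frac1s\sum_{i'\in I_l}K(X_{i'},X'_j)\Big).\tag{1}$$

In the idealized case, this measure has expectation $\mathbb P_2$. Its total mass is always one. This matters because fluctuations in the mass would be multiplied across the $k$ arguments of $g$.

**Sharing the target sample.** Giving each block its own $n_2/k$ target points would require $k^2d\lesssim n_1n_2$. Instead, we average over all ways of matching the blocks to distinct target points. Distinctness preserves unbiasedness, and each block benefits from the whole target sample.

**Controlling all interactions at once.** Sharing makes the blocks dependent. We show that its effect on the variance is bounded, at every order, through one operator norm. The resulting bound is a $k$-fold tensor power of a quadratic form on $L^2(\mathbb P_2)$. It therefore suffices to show that a single block contracts mean-zero functions.

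### 3.2 Algorithm: signed resampling

> **Algorithm 1.**
>
> **Input:** the three samples and a target statistic $g$ of order $k\le\min(n_1/2,n_2)$.
>
> 1. Compute the signed measures $Q_{l,j}$ in (1).
> 2. For each tuple of distinct indices $j_1,\dots,j_k\in[n_2]$, compute $\int g\,d(Q_{1,j_1}\otimes\cdots\otimes Q_{k,j_k})$.
>
> **Return:** the average $\hat g$ of these integrals.

## 4 Theoretical results

### 4.1 Transferring a statistic

Fix $\delta\in(0,1/2]$ and let $L=\log(2D/\delta)$. Define the effective sample size $n_*$ by

$$\frac1{n_*}=c_0\left(\frac\kappa{n_1}+\frac\kappa{n_2}+\frac{\kappa DL}{n_1n_2}+\frac{\kappa DL}{\delta n_3}+\frac{\Delta}{\delta b}\right),\tag{2}$$

where $c_0$ is a sufficiently large absolute constant. If $\Delta=0$ and $n_3\ge n_1n_2/\delta$, then

$$n_*\asymp\frac{n_1n_2}{\kappa(n_1+n_2+DL)}.$$

**Theorem 1 (Main result: transfer of every statistic).** *Under Conditions 1 and 2, there is an event $\mathcal E$ of probability at least $1-\delta$, depending on the data only through the source covariates, with the following property. For every $1\le k\le n_*$ and every target statistic $g$ of order $k$,*

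$$\big\|\mathbb E[\mathbf 1_{\mathcal E}(\hat g-\mu(g))]\big\|^2\le\delta\,\frac k{n_*}V(g),\qquad \mathbb E\big[\mathbf 1_{\mathcal E}\|\hat g-\mu(g)\|^2\big]\le\frac k{n_*}V(g).\tag{3}$$

*Consequently, for every point $\theta$ of the Hilbert space,*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat g-\theta\|^2\big]\le(1+\delta)\|\mu(g)-\theta\|^2+\frac{2k}{n_*}V(g).\tag{4}$$

*If $n_3=\infty$ and $\Delta=0$, then also $\mathbb E\hat g=\mu(g)$.*

The proof is in Appendix C. For comparison, suppose that we had $n_*$ labeled target datapoints and averaged $g$ over their $k$-tuples. Hoeffding's bound on the variance of this average is $(k/n_*)V(g)$, the same as in (3).

The dimension enters only through $D$. For instance, suppose $r=\langle\gamma,\Phi\rangle$ with $\|\gamma\|\le R$ and $\|\Phi\|\le1$. Let $n_1=n_2=n$, $n_3\ge n^2$ and $\lambda=1/(Rn)$. Then $D=Rn$ is admissible and $\Delta\le R/n$. For fixed $\delta$, this gives $n_*\gtrsim n/(\kappa R\log(2Rn))$, with no restriction on $d$ or on the eigenvalues of $\Sigma$.

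**Corollary 2 (Estimation, learning and testing).** *In the setting of Theorem 1, consider any procedure, possibly randomized, that uses $k\le n_*/2$ labeled target datapoints. It has a counterpart based on the observed data with the following guarantee.*

1. *For an estimator with values in a separable Hilbert space, the mean squared error on $\mathcal E$ grows by a factor of at most $1+\delta$.*
2. *For a learning algorithm under squared loss, the same holds for the expected target risk, and for its excess over the Bayes risk.*
3. *For a test with both error probabilities at most $\epsilon$, both error probabilities become at most $\delta+6\epsilon$.*
4. *Suppose that an estimator in any metric space is within $t$ of the truth with probability $1-\epsilon$, and that the parameter set has a $t$-net of size $N$. Then its counterpart is within $3t$ with probability at least $1-\delta-6N\epsilon$.*

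### 4.2 Transferring a prediction set

Let $C(x;z_1,\dots,z_k)$ be any prediction set method. Define

$$g_{x,y}(z_1,\dots,z_k)=\mathbb P[y\in C(x;z_1,\dots,z_k)],\qquad \pi(x,y)=\mu(g_{x,y}),$$

where the probability is over the method's internal randomness. Thus $\pi(x,y)$ is the probability that the method includes $y$ at $x$ when it is given labeled target data. Draw an independent $U\sim\mathrm{Unif}(0,1)$ and set

$$\hat C(x)=\Big\{y:\ \hat g_{x,y}>U+\frac{k}{2n_*}\Big\}.\tag{5}$$

Any known lower bound on $n_*$ can replace it throughout this subsection.

**Theorem 3 (Transfer of every prediction set method).** *In the setting of Theorem 1, for every $k\le n_*$ and every $(x,y)$,*

$$\pi(x,y)-\frac k{n_*}-2\delta\ \le\ \mathbb P\big[y\in\hat C(x),\ \mathcal E\big]\ \le\ (1+\delta)\,\pi(x,y).$$

*Moreover, $\hat\pi(x,y)=\mathbb P[y\in\hat C(x)\mid\text{data}]$ satisfies $\mathbb E[\mathbf 1_{\mathcal E}(\hat\pi(x,y)-\pi(x,y))^2]\le k/n_*$.*

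The proof is in Appendix D. These bounds are pointwise, so they can be integrated against any measure. Marginal, group-conditional, label-conditional and covariate-conditional coverage each drop by at most $k/n_*+2\delta$. The expected size on $\mathcal E$, under any $\sigma$-finite measure on the labels, grows by a factor of at most $1+\delta$.

We apply this to the method of Gibbs et al. (2025), with a fixed score $S$ and possibly overlapping groups $G_1,\dots,G_m\subseteq\mathcal X$ of positive target probability. Their Corollary 1 states that, with $k$ labeled target datapoints and level $\alpha'$, coverage within each $G_j$ is at least $1-\alpha'$. If the law of $S$ given $X$ is continuous, it is also at most $1-\alpha'+m/((k+1)\mathbb P_2[X\in G_j])$.

**Corollary 4 (Group-conditional coverage at test time).** *In the setting of Theorem 1, apply (5) to this method at level $\alpha'=\alpha-k/n_*-2\delta>0$. For an independent test point $(X,Y)\sim\mathbb P_2$ and every $j$,*

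$$\mathbb P[Y\in\hat C(X)\mid X\in G_j]\ge1-\alpha.$$

*If the law of $S$ given $X$ is continuous, this probability is at most*

$$1-\alpha+\frac k{n_*}+4\delta+\frac{m}{(k+1)\,\mathbb P_2[X\in G_j]}.$$

Choosing $k\asymp\sqrt{mn_*}$ gives overcoverage of order $\sqrt{m/n_*}/\mathbb P_2[X\in G_j]+\delta$. This can vanish while $n_1$ and $n_2$ are both far below $d$. Applying the method of Gibbs et al. directly to the source data would require the span of all products $h\mathbf 1_{G_j}$ with $h\in\mathcal H$, whose dimension can be $md$.

### 4.3 Limits of transfer

Call a model *regular* if $\mathbb P_{1,X}$ is known and the features are orthonormal, include the constant function, and satisfy $\|\Phi\|^2=d$. The unknowns are $\mathbb P_{Y|X}$ and $r\in\mathcal H$.

Say that the data are *worth $k$* if any two hypotheses that can be tested from $k$ labeled target datapoints with errors at most $1/100$ can be tested from the observed data with errors at most $1/4$. By Corollary 2 with $\delta=0.1$, the data are worth every $k\le n_*/2$.

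**Theorem 5 (Optimality, and impossibility of simulation).**

*(a) For every $d\ge2$, there is a regular model with $1/2\le r\le3/2$ in which the data are worth $k$ only if*

$$k\le c\max\Big\{1,\frac{n_1n_2}{n_1+n_2+d}\Big\}.$$

*(b) For each $\nu\in(1/2,1)$, there are $\epsilon_\nu>0$ and regular models with $d\to\infty$, $n_1=n_2\asymp d^\nu$ and $1/2\le r\le3/2$ such that the following holds. Every estimator of $r$ has worst-case expected $L^1(\mathbb P_1)$ error at least $\epsilon_\nu$. For every algorithm that outputs one pair $(\hat X,\hat Y)$, the law of that pair is, in the worst case, at total variation distance at least $\epsilon_\nu$ from $\mathbb P_2$.*

*(c) For each $\nu\in(1/2,2/3)$, there are regular models with $d\to\infty$, $n_1=n_2\asymp d^\nu$ and $0\le r\le2$ in which the data are worth $k$ only if $k\le c\sqrt{n_1n_2/d}$.*

The proof is in Appendix E. In part (b), $n_*\asymp d^{2\nu-1}/\log d$ grows polynomially. The data can therefore decide every testing problem that a large labeled target sample can decide, although they cannot produce one member of that sample.

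Part (c) shows that the lower bound in Condition 1 cannot be dropped. It is also sharp up to a logarithm. To see this, replace each target covariate, with probability $1/(100k)$, by a fresh source covariate. The new ratio lies in $\mathcal H$ and is at least $1/(100k)$, while $\mathbb P_2^k$ moves by at most $1/100$ in total variation. Corollary 2 then shows that, in any regular model with $0\le r\le B$, the data are worth $k$ whenever

$$c\,k^2\le\frac{n_1n_2}{B(n_1+n_2+d\log(2d))}.$$

## 5 Discussion and future work

When the likelihood ratio is close to a linear class, avoiding its estimation is not special to marginal coverage. One effective sample size governs testing, estimation under squared loss, and prediction sets, whatever procedure is being transferred.

Two limitations remain. First, Algorithm 1 evaluates $g$ at $s^k$ tuples. It runs in polynomial time for fixed $k$, but it is not a practical substitute for LR-QR. It would be useful to identify procedures whose transfer can be computed efficiently. Second, we do not claim that the dependence on $\kappa$, $\Delta$ or $n_3$ is optimal. Our bound uses about $n_*D\log D$ unlabeled source points, and we do not know whether a number nearly linear in $D$ suffices.

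## References

- D. Adil and J. Błasiok (2025). Efficient and provable algorithms for covariate shift. arXiv:2502.15372.
- S. Ben-David and R. Urner (2012). On the hardness of domain adaptation and the utility of unlabeled target samples. *ALT*.
- I. Gibbs, J. Cherian and E. Candès (2025). Conformal prediction with conditional guarantees. *JRSS B*. arXiv:2305.12616.
- W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*
- S. Joshi, S. Kiyani, G. Pappas, E. Dobriban and H. Hassani (2025). Conformal inference under high-dimensional covariate shifts via likelihood-ratio regularization. arXiv:2502.13030.
- T. Kanamori, S. Hido and M. Sugiyama (2009). A least-squares approach to direct importance estimation. *JMLR*.
- S. Laghuvarapu, R. Deb and J. Sun (2026). KMM-CP: Practical conformal prediction under covariate shift via selective kernel mean matching. arXiv:2603.26415.
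- L. Lei and E. Candès (2021). Conformal inference of counterfactuals and individual treatment effects. *JRSS B*.
- L. Liu, R. Mukherjee, W. Newey and J. Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
- F. Llorente, L. Martino, J. Read and D. Delgado-Gómez (2022). Optimality in noisy importance sampling. arXiv:2201.02432.
- Y. Min, L. Peng and C. Zou (2026). A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602.
- S. Park, E. Dobriban, I. Lee and O. Bastani (2022). PAC prediction sets under covariate shift. *ICLR*.
- M. Pournaderi (2026). Sketched calibration for conformal prediction under covariate shift. arXiv:2610.09208.
- H. Qiu, E. Dobriban and E. Tchetgen Tchetgen (2023). Prediction sets adaptive to unknown covariate shift. *JRSS B*.
- J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
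- J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electron. J. Statist.*
- R. Tibshirani, R. Barber, E. Candès and A. Ramdas (2019). Conformal prediction under covariate shift. *NeurIPS*.
- J. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- V. Vovk, A. Gammerman and G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
- J. Wang and S. Goel (2026). Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072.
- Y. Yang, A. Kuchibhotla and E. Tchetgen Tchetgen (2024). Doubly robust calibration of prediction sets under covariate shift. *JRSS B*.

## Appendix A. Averaging over the target sample

Let $g$ be real-valued, and suppose that the blocks partition $[ks]$. For $v\in\mathbb R^{ks}$ with block averages $\bar v_1,\dots,\bar v_k$, define

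$$F(v)=\sum_{i_1\in I_1,\dots,i_k\in I_k}g(Z_{i_1},\dots,Z_{i_k})\prod_{l=1}^k\Big(\frac1s+\frac{v_{i_l}-\bar v_l}{s-1}\Big).$$

This polynomial is affine in each block of variables. For $J\subseteq[k]$, let $\partial_JF$ be the array of mixed partial derivatives that use one variable from each block in $J$, with $\partial_\emptyset F=F$. Using the Euclidean norm on arrays, put

$$N_\tau(v)=\sum_{J\subseteq[k]}\tau^{|J|}\|\partial_JF(v)\|^2.$$

**Lemma 6.** *Fix the labeled data. Let $W_1,\dots,W_{n_2}\in\mathbb R^{ks}$ be i.i.d. with mean $u$ and covariance at most $\Lambda I$. Let $\hat F$ be the average, over distinct $j_1,\dots,j_k$, of $F$ evaluated at the vector whose $l$th block is taken from $W_{j_l}$. Then $\mathbb E\hat F=F(u)$, and $\mathbb E\hat F^2\le N_\tau(u)$ for every $\tau\ge\Lambda/(n_2-k+1)$.*

*Proof.* Put $\xi_j=W_j-u$ and $T_q=\nabla^qF(u)/q!$. An entry of the symmetric tensor $T_q$ vanishes unless its indices lie in distinct blocks. Hence

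$$\|T_q\|^2=\frac1{q!}\sum_{|J|=q}\|\partial_JF(u)\|^2.$$

Expand $F$ around $u$ and average over the matchings. For any $q$ given blocks, the indices assigned to them are uniform over ordered tuples of distinct elements. Therefore

$$\hat F=F(u)+\sum_{q=1}^k\binom{n_2}{q}^{-1}\sum_{j_1<\dots<j_q}\langle T_q,\xi_{j_1}\otimes\cdots\otimes\xi_{j_q}\rangle.$$

The inner products have mean zero, and those with different index sets are uncorrelated. Each has second moment $\langle T_q,\mathrm{Cov}(W_1)^{\otimes q}T_q\rangle\le\Lambda^q\|T_q\|^2$. Order $q$ thus contributes at most

$$\frac{\Lambda^q}{n_2(n_2-1)\cdots(n_2-q+1)}\sum_{|J|=q}\|\partial_JF(u)\|^2$$

to the variance. The prefactor is at most $\tau^q$. ∎

## Appendix B. Averaging over the labeled sample

**Lemma 7.** *Assume Condition 1 and $\mu(g)=0$. Let $h$ be a fixed function with $|h|\le T$ and $\mathbb E_1h^2\le\eta$, and set $u_i=r(X_i)+h(X_i)$. Suppose that*

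$$\beta:=\frac{(k+1)\eta}{b}+\frac{8\kappa+16T^2/b}{s}+\frac{\tau}{b(s-1)}\le1.$$

*Then $\mathbb EN_\tau(u)\le3\beta V(g)$ and $(\mathbb EF(u))^2\le(2k\eta/b)V(g)$.*

*Proof.* **One block.** Consider a block $Z_1,\dots,Z_s$. For $\varphi\in L^2(\mathbb P_2)$ with block average $\bar\varphi$, define

$$A_i\varphi=\frac{\varphi(Z_i)-\bar\varphi}{s-1}\quad(1\le i\le s),\qquad A_0\varphi=\bar\varphi+\sum_{i=1}^su_iA_i\varphi.$$

The last sum is the unbiased sample covariance of $r+h$ and $\varphi$. With $\vartheta=(h-\mathbb E_1h)/r$, it follows that

$$\mathbb EA_0\varphi=\mathbb E_2[(1+\vartheta)\varphi],\qquad\mathbb E_2\vartheta=0,\qquad\mathbb E_2\vartheta^2\le\eta/b.\tag{6}$$

Now suppose $\mathbb E_2\varphi=0$, and write $\|\varphi\|^2=\mathbb E_2\varphi^2$. Then $\mathbb E_1\varphi^2\le\|\varphi\|^2/b$, and

$$(\mathbb EA_0\varphi)^2\le\frac\eta b\|\varphi\|^2,\qquad\mathbb E\sum_{i=1}^s(A_i\varphi)^2=\frac{\mathrm{Var}_1(\varphi)}{s-1}\le\frac{\|\varphi\|^2}{b(s-1)}.\tag{7}$$

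Next, $A_0\varphi$ is the average of $(1+u_i-u_{i'})\varphi(Z_i)$ over ordered pairs $i\ne i'$. The variance of such a U-statistic is at most $2/s$ times the second moment of its kernel (Hoeffding, 1948). Since $\mathbb E_1r=1$ and $\mathbb E_1r^2\le B$,

$$\mathbb E[(1+r(X_1)-r(X_2))^2\varphi(Z_1)^2]=\mathbb E_1[r^2\varphi^2]+\mathrm{Var}_1(r)\,\mathbb E_1\varphi^2\le2\kappa\|\varphi\|^2.$$

Together with $|h(X_1)-h(X_2)|\le2T$, this gives

$$\mathrm{Var}(A_0\varphi)\le\frac{8\kappa+16T^2/b}{s}\|\varphi\|^2.\tag{8}$$

Consider the bounded operator

$$A=(A_0,\sqrt\tau A_1,\dots,\sqrt\tau A_s):L^2(\mathbb P_2)\to L^2(\mathbb P_1^s;\mathbb R^{s+1}).$$

It maps a constant $a$ to $(a,0,\dots,0)$. Combining (7), (8) and $2a\,\mathbb EA_0\varphi\le a^2/k+k(\mathbb EA_0\varphi)^2$, we obtain

$$\|A(a+\varphi)\|^2\le(1+1/k)a^2+\beta\|\varphi\|^2.$$

Equivalently, $A^*A\preceq R:=(1+1/k)\Pi+\beta(I-\Pi)$, where $\Pi$ is the orthogonal projection onto the constants in $L^2(\mathbb P_2)$.

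**All blocks.** The entries of $A^{\otimes k}g$, evaluated at the $k$ blocks, are exactly the entries of the arrays $\tau^{|J|/2}\partial_JF(u)$. This is immediate for product functions $g$, and extends by linearity and continuity. The blocks are independent, and tensor powers preserve the order of positive operators. Hence

$$\mathbb EN_\tau(u)=\|A^{\otimes k}g\|^2\le\langle g,R^{\otimes k}g\rangle.$$

On functions orthogonal to the constants, $R^{\otimes k}$ has eigenvalues $(1+1/k)^{k-q}\beta^q$ with $q\ge1$. These are at most $3\beta$, which proves the first claim.

Finally, (6) gives $\mathbb EF(u)=\int g\prod_l(1+\vartheta(x_l))\,d\mathbb P_2^k$. Since $\mu(g)=0$, the Cauchy–Schwarz inequality bounds its square by $((1+\eta/b)^k-1)V(g)$. This is at most $(2k\eta/b)V(g)$, because $k\eta/b\le1$. ∎

## Appendix C. Proof of Theorem 1

Let $n_0=c_0n_*$, so that $1/n_0$ is the expression in parentheses in (2). We may assume $1\le k\le n_*$. Then $k\le\min(n_1,n_2)/c_0$ and $n_3\ge c_0DL$. The constants $c$ and $c_1$ below do not depend on $c_0$.

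**Whitening.** Put $\psi=(\Sigma+\lambda I)^{-1/2}\Phi$, $\Gamma=\mathbb E_1[\psi\psi^\top]$ and $\bar\psi=\mathbb E_2\psi$. Then $\|\psi\|^2\le D$ and $\Gamma\preceq I$. Let $\hat\Gamma$ be the average of $\psi\psi^\top$ over $\mathcal S_3$, and let $M=I+\hat\Gamma-\Gamma$. When $M$ is invertible, $K(x,x')=\psi(x)^\top M^{-1}\psi(x')$.

**Matrix concentration.** We use the following inequality (Tropp, 2015, Theorem 7.7.1). Let $H_i$ be independent, centered, symmetric matrices with $\lambda_{\max}(H_i)\le D$ and $\sum_i\mathbb EH_i^2\preceq\Omega$. For $t\ge\|\Omega\|^{1/2}+D/3$,

$$\mathbb P\Big[\lambda_{\max}\Big(\sum_iH_i\Big)\ge t\Big]\le\frac{4\operatorname{tr}\Omega}{\|\Omega\|}\exp\Big(\frac{-t^2/2}{\|\Omega\|+Dt/3}\Big).$$

Apply it to $N$ copies of $\psi\psi^\top-\Gamma$, or of its negative. We may take $\Omega=ND\Gamma'$, where $\Gamma'$ is $\Gamma$ with one largest eigenvalue raised to one, so that $\operatorname{tr}\Gamma'\le2D$. The top eigenvalue of the sum is then at most $c(\sqrt{NDL}+DL)$ with probability at least $1-\delta/4$. For large $c_0$, each of the following statements therefore fails with probability at most $\delta/4$:

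$$M\succeq I/2,\qquad\Big\|\sum_{i=1}^{n_1}\psi(X_i)\psi(X_i)^\top\Big\|\le c(n_1+DL).\tag{9}$$

**The mean weight.** Given $\mathcal S_3$, define $\tilde r(x)=\mathbb E_2K(x,X')$ and $\eta=\mathbb E_1(\tilde r-r)^2$. The minimizer in the definition of $\Delta$ corresponds to the function $r_\lambda=\psi^\top\bar\psi$, so $\mathbb E_1(r_\lambda-r)^2\le\Delta$. Since $\Gamma\preceq I$, we also have $\mathbb E_1r_\lambda^2\le\|\bar\psi\|^2\le\mathbb E_1r^2\le B$. Moreover,

$$\tilde r-r_\lambda=\psi^\top M^{-1}(\Gamma-\hat\Gamma)\bar\psi,\qquad\mathbb E\|(\hat\Gamma-\Gamma)\bar\psi\|^2\le\frac{\mathbb E_1[\|\psi\|^2r_\lambda^2]}{n_3}\le\frac{BD}{n_3},$$

where the identity holds whenever $M$ is invertible. It follows that

$$\mathbb E\big[\eta\,\mathbf 1[M\succeq I/2]\big]\le2\Delta+\frac{8BD}{n_3}\le\frac{8\delta b}{n_0}.\tag{10}$$

**The event.** Set $T^2=32bn_1/n_0$. Let $\mathcal E_3$ be the event that $M\succeq I/2$ and $\eta\le32b/n_0$. It depends only on $\mathcal S_3$. Let $\mathcal E\subseteq\mathcal E_3$ also require the second statement in (9), and $|\tilde r(X_i)-r(X_i)|\le T$ for all $i\le n_1$.

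By (10), Markov's inequality and a union bound over $i$, the requirements involving $\eta$ and $T$ each remove probability at most $\delta/4$ from the event $M\succeq I/2$. Thus $\mathbb P[\mathcal E]\ge1-\delta$. The event involves neither $k$ nor $g$.

**Variance.** By summing over an orthonormal basis, it suffices to prove (3) for real-valued $g$. The measures $Q_{l,j}$ have mass one, so we may subtract a constant and assume $\mu(g)=0$.

Let $h$ be $\tilde r-r$ clipped to $[-T,T]$, and let $u_i=r(X_i)+h(X_i)$. Algorithm 1 returns the quantity $\hat F$ of Lemma 6 with $W_j=(K(X_i,X'_j))_{i\le ks}$. Condition on source data in $\mathcal E$. Then $W_j$ has mean $u$. By (9) and $\mathbb E_2[\psi\psi^\top]\preceq BI$, its covariance is at most $\Lambda I$, where $\Lambda=4cB(n_1+DL)$. With the deterministic value $\tau=2\Lambda/n_2$, Lemma 6 gives

$$\mathbb E[\mathbf 1_{\mathcal E}\hat g]=\mathbb E[\mathbf 1_{\mathcal E}F(u)],\qquad\mathbb E[\mathbf 1_{\mathcal E}\hat g^2]\le\mathbb E[\mathbf 1_{\mathcal E}N_\tau(u)]\le\mathbb E[\mathbf 1_{\mathcal E_3}N_\tau(u)].$$

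Now condition only on $\mathcal S_3$, on the event $\mathcal E_3$. The function $h$ is then fixed, and the labeled blocks are independent. Since $s-1\ge n_1/(4k)$, the parameter of Lemma 7 satisfies

$$\beta\le c\,k\Big(\frac1{n_0}+\frac\kappa{n_1}+\frac{\kappa(n_1+DL)}{n_1n_2}\Big)\le\frac{c_1k}{n_0}.$$

This is at most one if $c_0\ge c_1$. Lemma 7 now yields

$$\mathbb E[\mathbf 1_{\mathcal E}\hat g^2]\le\mathbb E[\mathbf 1_{\mathcal E_3}N_\tau(u)]\le\frac{3c_1k}{n_0}V(g).\tag{11}$$

**Bias.** Write

$$\mathbb E[\mathbf 1_{\mathcal E}\hat g]=\mathbb E[\mathbf 1_{\mathcal E_3}F(u)]-\mathbb E[\mathbf 1_{\mathcal E_3\setminus\mathcal E}F(u)].$$

By Lemma 7, Jensen's inequality and (10), the first term has magnitude at most $\sqrt{16\delta kV(g)/n_0}$. By Cauchy–Schwarz, $F(u)^2\le N_\tau(u)$ and (11), the second has magnitude at most $\sqrt{3c_1\delta kV(g)/n_0}$. Taking $c_0\ge(4+\sqrt{3c_1})^2$ proves (3).

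For (4), expand the square around $\mu(g)$. By (3), the cross term is at most $\delta\|\mu(g)-\theta\|^2+(k/n_*)V(g)$. Finally, if $n_3=\infty$ and $\Delta=0$, then $\tilde r=r$ almost everywhere. Lemma 6 and (6) with $h=0$ then give $\mathbb E\hat g=\mu(g)$. ∎

## Appendix D. Proofs of Theorem 3 and the corollaries

**Proof of Corollary 2.** Averaging a statistic over its internal randomness does not increase its squared error. For $k\le n_*/2$, the right side of (4) is at most $(1+\delta)\int\|g-\theta\|^2d\mathbb P_2^k$. This proves part 1.

For part 2, let $g$ be the prediction at $x$. Take $\theta=y$ or $\theta=\mathbb E[Y\mid X=x]$, and integrate over $\mathbb P_2$.

For part 3, let $g\in[0,1]$ be the rejection probability, and reject when $\hat g\ge1/2$. Apply part 1 with $\theta=0$ under the null and $\theta=1$ under the alternative. By Markov's inequality, the probability of an error on $\mathcal E$ is at most $4(1+\delta)\epsilon\le6\epsilon$.

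For part 4, apply this rule at each net point to the indicator that the estimator is within $2t$ of that point. Return any net point for which the rule outputs one. Outside an event of probability $\delta+6N\epsilon$, it outputs one at a net point within $t$ of the truth, and zero at all net points farther than $3t$. ∎

**Proof of Theorem 3.** Fix $(x,y)$, drop it from the notation, and put $\rho=k/n_*$. Then $V(g)\le\pi(1-\pi)$, and $\hat\pi$ equals $\hat g-\rho/2$ clipped to $[0,1]$. We use the inequality $t_+\le(t+a)^2/(4a)$, which holds for all real $t$ and all $a>0$.

Taking $t=\hat g-\rho/2$ and $a=\pi+\rho/2$, and applying (4) with $\theta=-\pi$, gives

$$\mathbb E[\mathbf 1_{\mathcal E}\hat\pi]\le\frac{\mathbb E[\mathbf 1_{\mathcal E}(\hat g+\pi)^2]}{4\pi+2\rho}\le\frac{4(1+\delta)\pi^2+2\rho\pi}{4\pi+2\rho}\le(1+\delta)\pi.$$

For the lower bound, note that $\hat\pi\ge\hat g-(\hat g-1)_+-\rho/2$. By (3),

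$$\mathbb E[\mathbf 1_{\mathcal E}\hat g]\ge\pi-\delta-\tfrac12\sqrt{\delta\rho}\ge\pi-\tfrac54\delta-\tfrac14\rho.$$

If $\pi<1$, take $t=\hat g-1$ and $a=1-\pi$ to obtain $\mathbb E[\mathbf 1_{\mathcal E}(\hat g-1)_+]\le\rho/4$. If $\pi=1$, then $\hat g=1$ almost surely on $\mathcal E$, and the same bound holds. Hence $\mathbb E[\mathbf 1_{\mathcal E}\hat\pi]\ge\pi-\rho-2\delta$.

Finally, $|\hat\pi-\pi|\le|\hat g-\pi|+\rho/2$. By (3) and Minkowski's inequality, its second moment on $\mathcal E$ is at most $(\sqrt\rho/2+\rho/2)^2\le\rho$. ∎

**Proof of Corollary 4.** Theorem 3 implies

$$\pi(x,y)-k/n_*-2\delta\le\mathbb P[y\in\hat C(x)]\le\pi(x,y)+2\delta.$$

Integrate against $\mathbb P_2[\,\cdot\mid X\in G_j]$ and apply the quoted bounds of Gibbs et al. ∎

## Appendix E. Proof of Theorem 5

All three parts use additive models. For integers $p,q\ge1$, let $\mathbb P_{1,X}$ be uniform over the points

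$$x=((j_1,t_1),\dots,(j_q,t_q))\in([p]\times\{\pm1\})^q.$$

We call the $j_l$ indices and the $t_l$ signs. The features are the constant $1$ and the functions $\sqrt p\,t_l\mathbf 1[j_l=j]$. This is a regular model with $d=1+pq$.

For $\sigma\in\{\pm1\}^{q\times p}$ and $|a|\le1/q$, put

$$\chi_\sigma(x)=\sum_{l=1}^qt_l\sigma_{l,j_l},\qquad r=1+a\chi_\sigma\in\mathcal H.$$

Under every such target, the indices remain independent and uniform. We also use that a $\pm1$ variable with mean $v$ has Kullback–Leibler divergence at most $v^2$ from a uniform sign.

### E.1 Proof of part (a)

Take $q=1$ and $Y\in\{\pm1\}$, and write $x=(j,t)$. Suppose that the data are worth $k\ge256$, and put $\epsilon=4/\sqrt k\le1/4$. By Hoeffding's inequality, $k$ target labels distinguish $\mathbb E_2Y=\epsilon$ from $\mathbb E_2Y=-\epsilon$ with errors at most $e^{-8}$.

Hence, for any priors on the two hypotheses, the laws of the observed data are at total variation distance at least $1/2$. By Pinsker's inequality, one of them has divergence at least $1/8$ from any given reference law. We apply this to three constructions with $\mathbb E_2Y=\omega\epsilon$, where $\omega=\pm1$.

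First, let $r=1$ and $\mathbb E[Y\mid X]=\omega\epsilon$. Taking $\epsilon=0$ as the reference gives $n_1\epsilon^2\ge1/8$. Second, let $r=1+\omega\epsilon t$ and $Y=t$. In the same way, $n_2\epsilon^2\ge1/8$.

Third, draw $\sigma$ uniformly, and let $r=1+t\sigma_j/2$ and $\mathbb E[Y\mid X]=2\omega\epsilon t\sigma_j$. The marginal laws of the labeled and target samples do not depend on $\omega$. Use their product as the reference, and condition on all indices. Let $N_j$ and $M_j$ count the labeled and target points with index $j$. Let $\ell_j$ and $m_j$ be the posterior means of $\sigma_j$ given each of these samples alone, computed with $\omega=1$.

By Bayes' rule, the density relative to the reference is $\prod_j(1+\omega\ell_jm_j)$. Bounding the divergence of each factor by its chi-square divergence gives a total of at most $\sum_j\mathbb E\ell_j^2\,\mathbb Em_j^2$. By Pinsker's inequality, the expected squared posterior mean of a uniform sign is at most twice its mutual information with the observations. Thus $\mathbb E\ell_j^2\le8\epsilon^2N_j$ and $\mathbb Em_j^2\le M_j/2$. Averaging over the indices gives $4\epsilon^2n_1n_2/p\ge1/8$.

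Together, these bounds give $k\le512\min(n_1,n_2,n_1n_2/p)$, which proves the claim.

### E.2 Proof of part (b)

Let $h_0=\lceil1/(1-\nu)\rceil$, $q=8h_0$ and $a=1/(2q)$. Take $n_1=n_2=n=\lfloor p^\nu\rfloor$ with $p\to\infty$. Draw $\sigma$ uniformly. Let $Y=f(X)$, where the values of $f$ are i.i.d. uniform on $[0,1]$ and independent of $\sigma$. The labeled sample then carries no information about $\sigma$.

Let $M_{l,j}$ count the target points whose $l$th index is $j$. For a fresh source point $X$, we have $M_{1,j_1}=0$ with probability $1-o(1)$. In that case, $\sigma_{1,j_1}$ is uniform given the data and the other entries of $\sigma$. Every estimator therefore has $\mathbb E|\hat r(X)-r(X)|\ge a(1-o(1))$.

Next, flipping $\sigma_{l,j}$ changes the likelihood by a factor of at most $(1+4a)^{M_{l,j}}$, because $r\ge1/2$. Thus

$$|\mathbb E[\sigma_{l,j}\mid\text{data}]|\le\tanh(2aM_{l,j})\le M_{l,j}/q.$$

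For a labeled point $X_i$, it follows that $|\mathbb E[\chi_\sigma(X_i)\mid\text{data}]|\le H_i/q$, where $H_i=\sum_lM_{l,j_l(X_i)}$ is $\mathrm{Binomial}(qn,1/p)$. A union bound gives

$$\mathbb E\max_iH_i\le h_0+\sum_{h>h_0}n(qn/p)^h=h_0+o(1),$$

which is at most $q/4$ for large $p$.

Consider the $[0,1]$-valued function

$$\phi(x,y)=\mathbf 1[y=f(x)]\,\frac{q+\chi_\sigma(x)}{2q}.$$

Since $\mathbb E_2\chi_\sigma=aq=1/2$, its target mean is $1/2+1/(4q)$. An algorithm has probability zero of producing $\hat Y=f(\hat X)$ at a point outside the labeled sample. Averaging over $\sigma$ and $f$, we obtain

$$\mathbb E\phi(\hat X,\hat Y)\le\frac12+\frac{\mathbb E\max_iH_i}{2q^2}\le\frac12+\frac1{8q}.$$

For some $\sigma$ and $f$, the total variation distance is therefore at least $1/(8q)$. Both claims hold with $\epsilon_\nu=1/(8q)$.

### E.3 Proof of part (c)

Take $q=2$, $a=1/2$ and $n_1=n_2=n=\lfloor p^\nu\rfloor$. Data that are worth $k$ are worth every smaller number, so it suffices to rule out $k=\lceil100n/\sqrt p\rceil$ for large $p$. A labeled target sample of this size distinguishes $\mathbb P_2[Y=1]=0$ from $\mathbb P_2[Y=1]\ge5/k$ with errors at most $e^{-5}<1/100$.

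Draw $\sigma$ uniformly. Obtain $\sigma'_j$ by flipping $\sigma_{1,j}$ with probability $\zeta$, independently over $j$, and set

$$Y=\mathbf 1[t_1\sigma'_{j_1}=t_2\sigma_{2,j_2}=-1].$$

Where $Y=1$, the ratio is one if $j_1$ was flipped and zero otherwise. Hence $\mathbb P_2[Y=1]$ is one quarter of the fraction of flipped indices. The choice $\zeta=0$ satisfies the first hypothesis. The choice $\zeta=40/k$ satisfies the second with probability $1-o(1)$, since $\zeta p\to\infty$.

Reveal all indices, all labeled covariates, and the entries of $\sigma'$ and $\sigma_{2,\cdot}$ used by the labeled points. This information determines the labels, and its law does not depend on $\zeta$. Only the target signs remain to be observed.

Call a target point *linked* if its first index is also the first index of a labeled point. The expected number of linked points is at most $n^2/p$. Except with probability at most $3n^3/p^2=o(1)$, no linked point shares its first index with another target point, or its second index with any other point.

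Condition on the revealed information in this case. The signs of the unlinked points have a law that does not depend on $\zeta$. The linked points are independent of them and of one another. For each linked point, $t_2$ is uniform and independent of $t_1$, while $t_1\sigma'_{j_1}$ has mean $1/2-\zeta$. Each linked point thus contributes divergence at most $4\zeta^2/3$ from the case $\zeta=0$.

By Pinsker's and Jensen's inequalities, the two laws of the data are at total variation distance at most $\zeta n/\sqrt p+o(1)\le0.4+o(1)$. For large $p$, no test can have both errors at most $1/4$. ∎
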